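\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\pa}{\operatorname{par}}

\title{A Sharp Ergodic Theorem for the Weighted Ensemble Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted ensemble estimates steady state averages of a Markov chain by
repeatedly splitting and merging weighted copies of the chain. Its time
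averages are known to converge when the chain is geometrically ergodic and
the square of the observable is dominated by a Lyapunov function. We prove
almost sure convergence for every chain with an ergodic invariant
distribution, every observable in $L\log L$, and every adaptive choice of
bins, provided the initial particles avoid a fixed null set. For positive
Harris chains and bounded observables, all initial conditions are allowed.
The moment condition is sharp: every integrable law on $[0,\infty)$ outside
$L\log L$ is the law of an observable of a uniformly ergodic chain for which
direct Monte Carlo converges and a three-particle weighted ensemble diverges.
The proof of convergence rests on a maximal inequality whose constants do not
depend on the chain, the bins, or the number of particles.
\end{abstract}

\noindent\textbf{Keywords:} Weighted ensemble, splitting, ergodic theorem,
Harris recurrence, maximal inequality, Calder\'on--Zygmund decomposition

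\noindent\textbf{Mathematics Subject Classification:} Primary 65C05;
Secondary 65C35, 65C40, 60F15

\section{Introduction}

Weighted ensemble, introduced by Huber and Kim~\cite{HK}, is a method for
sampling rare behavior of a Markov chain. A population of weighted particles
follows the chain. Between moves, the particles are sorted into bins and
resampled within each bin, so that effort can be shifted toward important
regions without creating bias~\cite{ZJZ}. A major use of the method is to
compute averages with respect to a steady state $\mu$, such as the fluxes that
determine reaction rates~\cite{review}. These are estimated by running a
modest number of particles for a long time.

The basic question is whether such estimates converge. For a single copy of
the chain, Birkhoff's theorem gives the answer: it is enough that $\mu$ be
ergodic and the observable $f$ be integrable. For weighted ensemble,
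Birkhoff's theorem is not available. The bins may depend on time and on the
whole history of the run, so the population need be neither Markovian nor
asymptotically stationary.

Aristoff~\cite{Ar} proved almost sure convergence for uniformly ergodic chains
and bounded $f$. Webber, Aristoff and Simpson~\cite[Section 2.2]{WAS} recalled
that a single chain needs only Harris ergodicity, and asked when splitting
methods converge in the same way. They proved convergence for $V$-uniformly
ergodic chains when $f^2/V$ is bounded, for any splitting method whose total
weight stays equal to one, and showed that this condition on the weight is
necessary~\cite[Theorem 2.1]{WAS}. Theirs is the strongest ergodic theorem for
the method that we know of. It requires exponential mixing and a second
moment. The recent limit theorems in~\cite{Liu} concern a different regime,
with a fixed time horizon and many particles.

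Our main result removes the mixing hypothesis and identifies the exact moment
condition. If $\mu$ is ergodic and $\int |f|\log^+|f|\,d\mu<\infty$, then every
weighted ensemble scheme converges almost surely, as long as it starts in a
certain set of full $\mu$-measure. No irreducibility, aperiodicity or rate of
convergence is assumed. For positive Harris chains we describe admissible
starting points explicitly, which recovers the convergence theorems
of~\cite{Ar,WAS}. Conversely, no weaker condition on the law of $f$ suffices,
even for uniformly ergodic chains and three particles.

The main tool is a maximal inequality, in effect for Ces\`aro means of
conditional expectations of a stationary sequence along an arbitrary
filtration. Two related problems have been studied. In Kachurovskii's
martingale-ergodic theorem~\cite{Ka}, a whole ergodic average is conditioned
on one $\sigma$-algebra; convergence holds in $L\log L$ and can fail in
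$L^1$~\cite{AR}. In van Handel's conditional ergodic theory~\cite{vH}, the
$\sigma$-algebra changes from term to term, as it does here, but it is
generated by stationary observations.

Our proof combines several classical devices. We use a Calder\'on--Zygmund
decomposition in time, as is done for ergodic square functions in~\cite{JKRW},
a stopping argument in the spirit of Gundy~\cite{Gu}, and the energy estimate
for sums of conditional expectations~\cite{Ga}. The scales are summed by
telescoping an entropy, an idea familiar from summation conditions for dyadic
weights~\cite{Bu}.

Section~\ref{sec:method} specifies the schemes we consider.
Section~\ref{sec:main} states the unbiased property in the form we need
(Theorem~\ref{thm:unbiased}), the ergodic theorem (Theorem~\ref{thm:main}),
and the maximal inequality (Theorem~\ref{thm:max}). Section~\ref{sec:compare}
states the converse (Theorem~\ref{thm:sharp}) and gives an example separating
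weighted ensemble from direct Monte Carlo. The proofs are collected in
Section~\ref{sec:derivations}.

\section{Description of the method}\label{sec:method}

Let $K$ be a Markov kernel on a measurable space $(S,\mathcal S)$. We follow
the terminology of~\cite{Ar}. At time $t$ there are \emph{parents} $\xi_t^i$
with weights $\omega_t^i$. Selection replaces them by \emph{children}
$\hat\xi_t^j$ with weights $\hat\omega_t^j$, where child $j$ is a copy of the
parent with index $\pa(j)$. Mutation then moves the children, who become the
next parents. The standard version of the method is as follows.

\begin{algorithm}\label{alg}
Start from $N$ particles with positive weights of total mass one. For
$t=0,1,2,\ldots$, do the following.
\begin{enumerate}
\item[] \emph{Selection step}
\item Group the parents into nonempty bins. Let $\omega_t(u)$ be the weight
contained in bin $u$.
\item Pick integers $N_t(u)\ge1$ with $\sum_u N_t(u)=N$.
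\item For each bin $u$, make $N_t(u)$ independent draws from its parents, with
probabilities proportional to their weights. Each draw produces a child of
weight $\omega_t(u)/N_t(u)$.
\item[] \emph{Mutation step}
\item Move each child independently by one step of $K$, leaving its weight
unchanged.
\end{enumerate}
The choices in steps 1 and 2 may depend on everything observed so far.
\end{algorithm}

For a measurable function $f:S\to\mathbb R$, we write
\[
\eta_t(f)=\sum_i\omega_t^if(\xi_t^i),\qquad
\theta_T(f)=\frac1T\sum_{t=0}^{T-1}\eta_t(f).
\]

\subsection{Algorithm details and remarks}

Our convergence results use only three features of Algorithm~\ref{alg}. Let
$\F_0\subseteq\hat\F_0\subseteq\F_1\subseteq\hat\F_1\subseteq\cdots$, where
$\F_t$ and $\hat\F_t$ record the run, including its genealogy, up to just
before and just after the selection at time $t$. By a \emph{scheme} we mean
any selection and mutation process, with finitely many particles at each time,
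that has the following properties.
\begin{itemize}
\item[(W1)] The weights are positive, and $\sum_i\omega_t^i=1$ for all $t$.
\item[(W2)] For each parent $i$,
$\E\big[\sum_{j:\pa(j)=i}\hat\omega_t^j\,\big|\,\F_t\big]=\omega_t^i$.
\item[(W3)] For each child $j$, $\omega_{t+1}^j=\hat\omega_t^j$, and the law
of $\xi_{t+1}^j$ given $\hat\F_t$ is $K(\hat\xi_t^j,\cdot)$.
\end{itemize}
This allows residual, stratified or systematic resampling within bins, and a
random, unbounded number of particles. It includes all the splitting methods
of~\cite{WAS} whose total weight is one. A scheme conditioned on an event of
positive probability in $\F_0$ is again a scheme. The \emph{initial
distribution} of a scheme is the probability measure
$\nu(A)=\E[\eta_0(\one_A)]$.

\section{Main results}\label{sec:main}

\subsection{Unbiased property}

We need unbiasedness for functionals of a whole trajectory. On the path space
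$(S\times[0,1])^{\mathbb N}$, with coordinates $(X_t,U_t)_{t\ge0}$, let
$\bP_\nu$ be the law under which $(X_t)$ is a Markov chain with kernel $K$ and
initial distribution $\nu$, and $(U_t)$ is an independent sequence of
independent uniform variables. The $U_t$ serve only to define a regeneration
time later on. We write $\bE_\nu$ for the expectation, and $\bE_x$ when
$\nu=\delta_x$. The symbols $\PP$ and $\E$ always refer to the scheme.

For a nonnegative measurable function $F$ on path space, put
\[
F_t(x_0,\ldots,x_t)
=\bE_{x_t}\big[F\big((x_0,\ldots,x_{t-1},X_0,X_1,\ldots),(U_s)_{s\ge0}\big)\big].
\]
Let $\gamma_t^i\in S^{t+1}$ list the positions of the ancestors of $\xi_t^i$,
ending with $\xi_t^i$ itself, and define
\[
\Pi_t(F)=\sum_i\omega_t^iF_t(\gamma_t^i).
\]
By (W1), $\Pi_t$ is a random probability measure on path space. To sample from
it, choose a particle according to the weights, take its ancestral line, and
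continue that line using $K$. In particular,
\begin{equation}\label{eq:marginal}
\Pi_t(g(X_t))=\eta_t(g).
\end{equation}

\begin{theorem}[Unbiased property]\label{thm:unbiased}
If $\bE_\nu|F|<\infty$, then $(\Pi_t(F))_{t\ge0}$ is an $(\F_t)$-martingale
with mean $\bE_\nu[F]$.
\end{theorem}

This is the path space form of a known property~\cite{ZJZ,Ar,WAS}; see
also~\cite{DM}. We include the short proof.

\subsection{Ergodic theorem}

We write $\mu(g)=\int g\,d\mu$. Our basic hypothesis is the one in Birkhoff's
theorem.

\begin{assumption}\label{A1}
The kernel $K$ has an invariant probability measure $\mu$, and the stationary
chain started from $\mu$ is ergodic.
\end{assumption}

To treat prescribed starting points we add Harris recurrence. Periodic chains
are allowed.

\begin{assumption}\label{A2}
The $\sigma$-algebra $\mathcal S$ is countably generated. If $\mu(A)>0$, then
from every starting point the chain almost surely visits $A$ infinitely often.
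\end{assumption}

We call a set $C$ \emph{small} if $\mu(C)>0$ and there are $m\ge1$, $\delta>0$
and a probability measure $\kappa$ with
\begin{equation}\label{eq:small}
K^m(x,\cdot)\ge\delta\kappa\qquad\text{for all }x\in C.
\end{equation}
Small sets exist under Assumptions~\ref{A1} and~\ref{A2}
\cite[Theorems 5.2.2 and 10.4.9]{MT}.

\begin{theorem}[Ergodic theorem]\label{thm:main}
Let Assumption~\ref{A1} hold, and let $f:S\to\mathbb R$ be measurable with
\begin{equation}\label{eq:LlogL}
\mu(|f|\log^+|f|)<\infty.
\end{equation}
\begin{enumerate}
\item[(a)] There is a set $G$ with $\mu(G)=1$, depending only on $K$, $\mu$
and $f$, such that every scheme whose initial particles lie in $G$ satisfies
\begin{equation}\label{eq:ergodic}
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_i\omega_t^if(\xi_t^i)=\mu(f)
\qquad\text{almost surely}.
\end{equation}
\item[(b)] If Assumption~\ref{A2} also holds and $f$ is bounded, then
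\eqref{eq:ergodic} holds for every scheme, with any initial particles.
\item[(c)] More generally, let Assumption~\ref{A2} hold, and suppose that
\begin{equation}\label{eq:drift}
KV+(|f|-b)^+\le V+b\one_C
\end{equation}
for some measurable $V:S\to[0,\infty]$, constant $b\ge0$ and small set $C$.
Then \eqref{eq:ergodic} holds for every scheme whose initial particles lie in
$\{V<\infty\}$.
\end{enumerate}
\end{theorem}

Part (a) applies whenever $\nu\ll\mu$. Part (c) has the following consequence
for geometrically ergodic chains.

\begin{corollary}\label{cor}
Let $\mathcal S$ be countably generated and let $\mu$ be an invariant
probability measure. Suppose that $V:S\to[1,\infty]$ satisfies $\mu(V)<\infty$
and, for some $R<\infty$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:Vunif}
\sup_{|g|\le V}|K^tg(x)-\mu(g)|\le R\alpha^tV(x)
\qquad\text{for all }t\ge0\text{ and }x\in\{V<\infty\}.
\end{equation}
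If $|f|/V$ is bounded and \eqref{eq:LlogL} holds, then \eqref{eq:ergodic}
holds for every scheme whose initial particles lie in $\{V<\infty\}$.
\end{corollary}

Both conditions on $f$ follow from the boundedness of $f^2/V$ assumed
in~\cite[Theorem 2.1]{WAS}. The ergodic theorem of~\cite{Ar} is the case
$V=1$.

\subsection{Maximal inequality}\label{sec:maxstatement}

The proof in~\cite{Ar} shows that $\theta_T(f)$ has variance $O(1/T)$. Under
our hypotheses no rate is available, and the variance may be infinite. We use
a maximal inequality in its place. Stating it requires some notation.

A \emph{dyadic interval} is a set of integers $I=[k2^l,(k+1)2^l)$ with
$k,l\ge0$; its size is $|I|=2^l$. The \emph{blocks} $J_j=[2^j,2^{j+1})$,
$j\ge0$, are dyadic intervals that partition the positive integers. For
$0\le l<j$, let $\mathcal D_{j,l}$ be the family of dyadic intervals of size
$2^l$ in $J_j$.

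Let $\mathbf g=(g_t)_{t\ge1}$ be a sequence of measurable functions from path
space to $[0,\infty)$, and put
\[
a_I=\frac1{|I|}\sum_{t\in I}g_t .
\]
A dyadic interval $I\subseteq J_j$ is \emph{heavy} if $a_I>2a_{J_j}$ and no
larger dyadic interval $I'$ with $I\subset I'\subseteq J_j$ has this property.
Let $\chi_I$ be the indicator that $I$ is heavy. Heavy intervals are disjoint,
and a block is never heavy. Define the path functionals
\[
M=\sup_{j\ge0}a_{J_j},\qquad
B_{j,l}=2^{l-j}\sum_{I\in\mathcal D_{j,l}}a_I\chi_I,\qquad
B_j=\sum_{l<j}2^{(l-j)/2}B_{j,l},
\]
and
\[
W(\mathbf g)=M+\sum_{j\ge0}B_j .
\]
Thus $B_j$ is the contribution of heavy intervals to the block average, with
short intervals discounted. In particular, $B_j\le a_{J_j}\le M$. When
$g_t=g(X_t)$ for a function $g$ on $S$, we write $W(g)$.

\begin{theorem}[Maximal inequality]\label{thm:max}
For every scheme, every sequence $\mathbf g$ as above and every $\lambda>0$,
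\begin{equation}\label{eq:max}
\PP\left(\sup_{T\ge2}\frac1T\sum_{t=1}^{T-1}\Pi_t(g_t)>12\lambda\right)
\le\frac{96}{\lambda}\,\bE_\nu[W(\mathbf g)].
\end{equation}
Moreover, if $\mu$ is invariant and $g:S\to[0,\infty)$ satisfies
$\mu(g\log^+g)<\infty$, then
\begin{equation}\label{eq:entropy}
\bE_\mu[W(g)]\le56\big(\mu(g)+\Ent_\mu(g)\big),
\end{equation}
where $\Ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$.
\end{theorem}

The right side of \eqref{eq:max} involves only one copy of the underlying
chain. This is why a single set $G$ in Theorem~\ref{thm:main} serves for all
schemes.

\section{Comparison to direct Monte Carlo}\label{sec:compare}

A single copy of the chain is a scheme with $N=1$. Taking $f$ to be an
indicator function, we see that for an invariant $\mu$, the conclusion of
Theorem~\ref{thm:main}(a) forces ergodicity, and the conclusion of
Theorem~\ref{thm:main}(b) forces Harris recurrence. So these two hypotheses
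cannot be weakened, and weighted ensemble asks no more of the chain than
direct Monte Carlo does.

It does ask more of the observable. Direct Monte Carlo converges almost surely
for all $f\in L^1(\mu)$, and does so from every starting point if the chain is
positive Harris~\cite[Theorem 17.1.7]{MT}. The next result shows that the
extra logarithm in \eqref{eq:LlogL} is needed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\rho$ be any probability measure on $[0,\infty)$ with
\[
\int x\,\rho(dx)<\infty,\qquad\int x\log^+x\,\rho(dx)=\infty .
\]
There are a uniformly ergodic kernel $K$, with invariant distribution $\mu$,
and a function $f\ge0$ with law $\rho$ under $\mu$, such that the following
holds. For each $N\ge3$, the bins and allocations in Algorithm~\ref{alg} can
be chosen so that, from any initial condition,
\[
\limsup_{T\to\infty}\theta_T(f)=\infty\qquad\text{almost surely}.
\]
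\end{theorem}

Hence an integrable law on $[0,\infty)$ guarantees almost sure consistency,
over all ergodic chains and all schemes, exactly when it lies in $L\log L$.
The rule that we construct depends on the history of the run, as is permitted
in~\cite{Ar,WAS}. Particular rules, such as direct Monte Carlo, can need less.
Also, convergence in probability holds throughout $L^1(\mu)$; see
Remark~\ref{rmk:L1}.

\subsection{Example}

One might hope to deduce \eqref{eq:ergodic} for bounded $f$ from the law of
large numbers for the chain with the same starting point. The following
example shows that this is impossible.

For $j\ge8$, let $n_j$ be the largest power of two with $8^{n_j}\le j$, and
cut $J_j$ into $n_j$ equal intervals. The state of the chain consists of a
clock, which advances by one at each step, and a sign. The sign is redrawn by
a fair coin when the clock enters a new interval, and is otherwise unchanged.
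Let $f$ equal the sign on the first half of each interval, minus the sign on
the second half, and zero before time $2^8$. Adjoin an isolated absorbing
state at which $f=0$, and let $\mu$ be the point mass there, so that
Assumption~\ref{A1} holds. Along any trajectory, $f$ sums to zero over each
complete interval. Since $n_j\to\infty$, direct Monte Carlo converges to
$\mu(f)=0$ from every starting point.

Now start two particles of weight $1/2$ with their clocks at zero. Keep them
in separate bins, except at the last time in the first half of each interval,
when they share a bin. Independently for each interval, with probability
$1/8$, the two signs differ and both children copy the parent with sign $-1$.
In that case $\eta_t(f)$ is $0$ on the first half and $1$ on the second. As
$\sum_j8^{-n_j}=\infty$, almost surely there are infinitely many blocks in
which this happens on every interval. For these blocks
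$\sum_{t\in J_j}\eta_t(f)=2^{j-1}$, so $\theta_T(f)$ does not tend to zero.

\section{Derivations}\label{sec:derivations}

\subsection{Proof of the unbiased property}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
It suffices to treat $F\ge0$. The Markov property gives
\[
\int K(x_t,dy)\,F_{t+1}(x_0,\ldots,x_t,y)=F_t(x_0,\ldots,x_t).
\]
Since $\gamma_{t+1}^j=(\gamma_t^{\pa(j)},\xi_{t+1}^j)$, property (W3) yields
\[
\E[\Pi_{t+1}(F)\mid\hat\F_t]
=\sum_j\hat\omega_t^jF_t(\gamma_t^{\pa(j)})
=\sum_iF_t(\gamma_t^i)\sum_{j:\pa(j)=i}\hat\omega_t^j .
\]
By (W2), the conditional mean of the right side given $\F_t$ is $\Pi_t(F)$.
Finally, $\E[\Pi_0(F)]=\nu(F_0)=\bE_\nu[F]$.
\end{proof}

\subsection{Dyadic decomposition and stopped sums}

In this subsection we fix a scheme, a number $\lambda>0$, and a sequence
$\mathbf g$ with $\bE_\nu[W(\mathbf g)]<\infty$. Each $g_t$ is at most a
constant multiple of $M$, so Theorem~\ref{thm:unbiased} applies to all the
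functionals below. For $I\in\mathcal D_{j,l}$ and $t\in I$, put
\[
d_{I,t}=(g_t-a_I)\chi_I .
\]

\begin{lemma}[Calder\'on--Zygmund decomposition]\label{lem:CZ}
Everywhere on path space,
\begin{equation}\label{eq:CZ1}
g_t\le4M+\sum_{l<j}\ \sum_{I\in\mathcal D_{j,l}:\,I\ni t}d_{I,t}
\qquad\text{for }t\in J_j,
\end{equation}
and for each $I\in\mathcal D_{j,l}$,
\begin{equation}\label{eq:CZ2}
\sum_{t\in I}d_{I,t}=0,\qquad
\sum_{t\in I}|d_{I,t}|\le2|I|a_I\chi_I\le8|I|M .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $I\subset J_j$ is heavy. The dyadic interval $I'$ of twice the size
containing $I$ lies in $J_j$, and $a_{I'}\le2a_{J_j}$ by maximality. Hence
$a_I\le2a_{I'}\le4M$. This proves \eqref{eq:CZ2}, and it proves \eqref{eq:CZ1}
when $t$ lies in a heavy interval. If $t$ lies in no heavy interval, then
$g_t=a_{\{t\}}\le2a_{J_j}\le2M$ and the sum in \eqref{eq:CZ1} vanishes.
\end{proof}

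The $d_{I,t}$ sum to zero over $I$, but the numbers $\Pi_t(d_{I,t})$ need not,
since the measure changes with $t$. The cancellation survives in conditional
mean. To control the fluctuations, we stop at
\[
\sigma=\inf\{t\ge0:\Pi_t(M)>\lambda\}.
\]
Optional stopping and Fatou's lemma for the nonnegative martingale $\Pi_t(M)$
give
\begin{equation}\label{eq:doob}
\lambda\,\PP(\sigma<\infty)\le\E\big[\Pi_\sigma(M)\one_{\{\sigma<\infty\}}\big]
\le\bE_\nu[M].
\end{equation}
Define
\[
Y_I=\sum_{t\in I}\one_{\{t<\sigma\}}\Pi_t(d_{I,t}),\qquad
\bar Y_I=\E[Y_I\mid\F_{\min I}].
\]
Then $Y_I$ is $\F_{\max I}$-measurable, and it is bounded by \eqref{eq:CZ2}
and the definition of $\sigma$.

\begin{lemma}[Moments of the stopped sums]\label{lem:moments}
For each $I\in\mathcal D_{j,l}$,
\begin{align}
\E|\bar Y_I|&\le8|I|\,\E\big[\Pi_\sigma(M)\one_{\{\sigma\in I\}}\big],
\label{eq:mean}\\
\E[Y_I^2]&\le32\lambda|I|^2\,\bE_\nu[a_I\chi_I].\label{eq:second}
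\end{align}
\end{lemma}

\begin{proof}
Let $s=\min I$. By Theorem~\ref{thm:unbiased} and \eqref{eq:CZ2},
\[
\E\Big[\sum_{t\in I}\Pi_t(d_{I,t})\,\Big|\,\F_s\Big]
=\Pi_s\Big(\sum_{t\in I}d_{I,t}\Big)=0 .
\]
Also,
\[
Y_I=\one_{\{\sigma\ge s\}}\sum_{t\in I}\Pi_t(d_{I,t})
-\sum_{v\in I}\one_{\{\sigma=v\}}\sum_{t\in I,\,t\ge v}\Pi_t(d_{I,t}).
\]
The first term has conditional mean zero given $\F_s$. Conditioning the term
indexed by $v$ first on $\F_v$, we obtain
\[
\bar Y_I=-\sum_{v\in I}\E\Big[\one_{\{\sigma=v\}}\,
\Pi_v\Big(\sum_{t\in I,\,t\ge v}d_{I,t}\Big)\,\Big|\,\F_s\Big].
\]
Now \eqref{eq:mean} follows from \eqref{eq:CZ2}.

For \eqref{eq:second}, expand the square, and in each product condition on the
earlier of the two times:
\begin{align*}
\E[Y_I^2]
&\le2\sum_{v\in I}\E\Big[\one_{\{v<\sigma\}}\Pi_v(|d_{I,v}|)
\sum_{t\in I,\,t\ge v}\Pi_t(|d_{I,t}|)\Big]\\
&=2\sum_{v\in I}\E\Big[\one_{\{v<\sigma\}}\Pi_v(|d_{I,v}|)\,
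\Pi_v\Big(\sum_{t\in I,\,t\ge v}|d_{I,t}|\Big)\Big].
\end{align*}
On $\{v<\sigma\}$, the last factor is at most $8|I|\Pi_v(M)\le8|I|\lambda$.
Therefore
\[
\E[Y_I^2]\le16\lambda|I|\sum_{v\in I}\bE_\nu|d_{I,v}|
\le32\lambda|I|^2\,\bE_\nu[a_I\chi_I]. \qedhere
\]
\end{proof}

\subsection{Proof of the maximal inequality}

\begin{proof}[Proof of \eqref{eq:max}]
We may assume that the right side is finite. Put
\[
Z_{j,l}=2^{-j}\sum_{I\in\mathcal D_{j,l}}(Y_I-\bar Y_I),\qquad
Z_j=\sum_{l<j}Z_{j,l},\qquad
Q=\sum_{j\ge0}2^{-j}\sum_{l<j}\sum_{I\in\mathcal D_{j,l}}|\bar Y_I| .
\]
Apply $\Pi_t$ to \eqref{eq:CZ1} and average over $t\in J_j$. On the event
$\{\sigma=\infty\}$, this gives
\begin{equation}\label{eq:block}
2^{-j}\sum_{t\in J_j}\Pi_t(g_t)\le4\lambda+|Z_j|+Q\qquad\text{for all }j\ge0.
\end{equation}
By \eqref{eq:mean} and \eqref{eq:doob},
\[
\E[Q]\le8\sum_{j\ge0}\sum_{l<j}2^{l-j}\,
\E\big[\Pi_\sigma(M)\one_{\{\sigma\in J_j\}}\big]\le8\,\bE_\nu[M].
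\]
If $I,I'\in\mathcal D_{j,l}$ and $I$ precedes $I'$, then $Y_I-\bar Y_I$ is
$\F_{\min I'}$-measurable. So the terms of $Z_{j,l}$ are orthogonal. Since
$\E[(Y_I-\bar Y_I)^2]\le\E[Y_I^2]$, the bound \eqref{eq:second} gives
\[
\E[Z_{j,l}^2]\le32\lambda\,4^{l-j}\sum_{I\in\mathcal D_{j,l}}\bE_\nu[a_I\chi_I]
=32\lambda\,2^{l-j}\,\bE_\nu[B_{j,l}].
\]
As $\sum_{n\ge1}2^{-n/2}<3$, the Cauchy--Schwarz inequality yields
\[
\E[Z_j^2]\le3\sum_{l<j}2^{(j-l)/2}\,\E[Z_{j,l}^2]\le96\lambda\,\bE_\nu[B_j].
\]
By \eqref{eq:doob} and the inequalities of Markov and Chebyshev,
\[
\PP(\sigma<\infty)+\PP(Q>\lambda)+\sum_j\PP(|Z_j|>\lambda)
\le\frac9\lambda\bE_\nu[M]+\frac{96}\lambda\sum_j\bE_\nu[B_j]
\le\frac{96}\lambda\bE_\nu[W(\mathbf g)].
\]
Outside these events, every block average in \eqref{eq:block} is at most
$6\lambda$. Then for all $T\ge2$,
\[
\sum_{t=1}^{T-1}\Pi_t(g_t)\le6\lambda\sum_{j:\,2^j<T}2^j\le12\lambda T. \qedhere
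\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:entropy}]
Both sides are homogeneous of degree one in $g$ and vanish if $\mu(g)=0$. So
assume that $\mu(g)=1$.

We first bound $M$. Let $g^*=\sup_{T\ge1}T^{-1}\sum_{t<T}g(X_t)$. Wiener's
dominated ergodic theorem~\cite[Section 1.6]{Kr} states that
\[
\bE_\mu[g^*]\le\frac e{e-1}\big(1+\mu(g\log^+g)\big).
\]
Since $M\le2g^*$ and $x\log^+x\le x\log x+1/e$, it follows that
$\bE_\mu[M]\le6(1+\Ent_\mu(g))$.

Next let $\varphi(x)=x\log x$. By stationarity, $H_l=\bE_\mu[\varphi(a_I)]$ is
the same for all intervals $I$ of size $2^l$. By convexity,
\begin{equation}\label{eq:H}
\Ent_\mu(g)=H_0\ge H_1\ge H_2\ge\cdots\ge\varphi(1)=0 .
\end{equation}
The function $\psi(x)=x\log x-x+1$ is nonnegative, and for $x\ge2$ it
satisfies $\psi(x)/x\ge\log2-1/2>1/6$. Write $J=J_j$. The mean of the $a_I$
over $I\in\mathcal D_{j,l}$ is $a_J$, so if $a_J>0$, then
\[
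\frac16B_{j,l}\le2^{l-j}\sum_{I\in\mathcal D_{j,l}}a_J\,\psi(a_I/a_J)
=2^{l-j}\sum_{I\in\mathcal D_{j,l}}\varphi(a_I)-\varphi(a_J).
\]
If $a_J=0$, the two outer expressions vanish. Taking expectations gives
$\bE_\mu[B_{j,l}]\le6(H_l-H_j)$. By \eqref{eq:H}, the telescoping sum
$\sum_{l\ge0}(H_l-H_{l+n})$ is at most $nH_0$. Hence
\[
\sum_j\bE_\mu[B_j]\le6\sum_{n\ge1}2^{-n/2}\sum_{l\ge0}(H_l-H_{l+n})
\le6H_0\sum_{n\ge1}n2^{-n/2}\le50\Ent_\mu(g).
\]
Adding the two bounds completes the proof of Theorem~\ref{thm:max}.
\end{proof}

\subsection{Proof of the ergodic theorem}

We first remove from $f$ a part that can be handled by the strong law for
martingales. This step goes back to Breiman~\cite{Br}; see~\cite{KM} for its
use with conditional states.

\begin{lemma}\label{lem:approx}
Suppose Assumption~\ref{A1} and \eqref{eq:LlogL} hold. There are measurable
functions $r_k$, $k\ge1$, depending only on $K$, $\mu$ and $f$, such that each
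$r_k-f$ is bounded,
\begin{equation}\label{eq:summable}
\sum_k\bE_\mu[W(|r_k|)]<\infty,
\end{equation}
and for every scheme and every $k$, almost surely
\begin{equation}\label{eq:Delta}
\Delta:=\limsup_{T\to\infty}|\theta_T(f)-\mu(f)|
\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T-1}\eta_t(|r_k|).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be bounded and measurable. Then
\[
\sum_{t=0}^{T-1}\eta_t(h-Kh)=\eta_0(h)-\eta_T(h)
+\sum_{t=0}^{T-1}\big(\eta_{t+1}(h)-\eta_t(Kh)\big).
\]
The terms in the last sum are martingale differences, by
Theorem~\ref{thm:unbiased} with $F=h(X_{t+1})$, and they are uniformly bounded
by (W1). Thus $\theta_T(h-Kh)\to0$ almost surely. Consequently
\eqref{eq:Delta} holds for any function of the form
\begin{equation}\label{eq:form}
r=f-\mu(f)-(h-Kh),\qquad h\text{ bounded}.
\end{equation}

Let $f_m=f\one_{\{|f|\le m\}}$ and $A_n=n^{-1}\sum_{s<n}K^s$. The bounded
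function $h=n^{-1}\sum_{s<n}\sum_{q<s}K^qf_m$ satisfies $h-Kh=f_m-A_nf_m$, so
\[
r_{m,n}=f-f_m+A_nf_m-\mu(f)
\]
has the form \eqref{eq:form}. By Birkhoff's theorem and bounded convergence,
$A_nf_m\to\mu(f_m)$ $\mu$-almost everywhere. Let $\Psi(x)=x+x\log^+x$. By
\eqref{eq:LlogL}, $\Psi(|f|+c)$ is integrable for each constant $c\ge0$. Two
applications of dominated convergence give
\[
\lim_{m\to\infty}\lim_{n\to\infty}\mu\big(\Psi(|r_{m,n}|)\big)
=\lim_{m\to\infty}\mu\big(\Psi(|f-f_m-\mu(f-f_m)|)\big)=0 .
\]
For $g\ge0$ we have
$\mu(g)+\Ent_\mu(g)\le\mu(\Psi(g))-\mu(g)\log\mu(g)$, which tends to zero with
$\mu(\Psi(g))$. By \eqref{eq:entropy}, we can therefore choose the $r_k$ among
the $r_{m,n}$ so that $\bE_\mu[W(|r_k|)]\le2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let
\[
w(x)=\sum_k\bE_x[W(|r_k|)],\qquad G=\{w<\infty\}.
\]
By \eqref{eq:summable}, $\mu(G)=1$. If the initial particles lie in $G$, then
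$\eta_0(w)<\infty$. By conditioning on the events $\{\eta_0(w)\le n\}\in\F_0$,
we may assume that $\nu(w)<\infty$. Then $\bE_\nu[W(|r_k|)]\to0$. For each
$\lambda>0$, \eqref{eq:Delta}, \eqref{eq:marginal} and \eqref{eq:max} give
\[
\PP(\Delta>12\lambda)\le\frac{96}\lambda\,\bE_\nu[W(|r_k|)]\longrightarrow0
\qquad\text{as }k\to\infty.
\]
Hence $\Delta=0$ almost surely.
\end{proof}

For the remaining parts, we cut each path at a regeneration time. The next
lemma is a version of the splitting construction of Nummelin~\cite{Nu} and
Athreya and Ney~\cite{AN}. Only the underlying chain regenerates here; the
population need not.

\begin{lemma}\label{lem:regen}
In the setting of Theorem~\ref{thm:main}(c), let $m,\delta,\kappa$ be as in
\eqref{eq:small}, and suppose that $\nu(V)<\infty$. There is a
$\bP_\nu$-almost surely finite random time $\tau$ on path space such that,
conditionally on $\tau=s$, the process $(X_{s+t})_{t\ge0}$ is a chain with
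kernel $K$ and initial distribution $\kappa$. Moreover,
\begin{equation}\label{eq:pretau}
\bE_\nu\Big[\sum_{t<\tau}(|f(X_t)|-b)^+\Big]<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal S$ is countably generated, there is a jointly measurable
$p:C\times S\to[0,1]$ with $p(x,y)K^m(x,dy)=\delta\kappa(dy)$. Let $\tau_1$ be
the first time $t\ge0$ with $X_t\in C$, and let $\tau_{n+1}$ be the first such
time $t\ge\tau_n+m$. These times are finite by Assumption~\ref{A2}. Say that
attempt $n$ succeeds if $U_{\tau_n+m}\le p(X_{\tau_n},X_{\tau_n+m})$. Let $L$
be the first successful attempt, and put $\tau=\tau_L+m$.

With respect to the filtration $\mathcal G_t=\sigma(X_s,U_s:s\le t)$, the
process $(X_t)$ is Markov and $\tau$ is a stopping time. The outcomes of the
attempts before the $n$th are $\mathcal G_{\tau_n}$-measurable, and
\[
\bP_\nu(\text{attempt $n$ succeeds},\ X_{\tau_n+m}\in A\mid\mathcal G_{\tau_n})
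=\delta\kappa(A).
\]
Thus $L$ is geometric with mean $1/\delta$, and
$\bP_\nu(\tau=s,X_s\in A)=\bP_\nu(\tau=s)\kappa(A)$. The Markov property now
gives the first claim.

By \eqref{eq:drift}, the process
$V(X_t)+\sum_{s<t}\big[(|f(X_s)|-b)^+-b\one_C(X_s)\big]$ is a supermartingale.
Every visit to $C$ before $\tau$ lies in one of the intervals
$[\tau_n,\tau_n+m)$ with $n\le L$, so there are at most $mL$ such visits.
Stopping at $\tau\wedge t$ and letting $t\to\infty$ bounds the left side of
\eqref{eq:pretau} by $\nu(V)+bm/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Part (b) is the case of (c) in which $V=0$, $b=\sup|f|$, and $C$ is any small
set. To prove (c), we may condition on $\{\eta_0(V)\le n\}$ and so assume that
$\nu(V)<\infty$. Take $\tau$ from Lemma~\ref{lem:regen}, fix $k$, and let
\[
g_t=|r_k(X_t)|\one_{\{\tau\le t\}}.
\]
There is a constant $c_k$ with $|r_k|\le c_k+(|f|-b)^+$. Hence, by
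\eqref{eq:marginal},
\[
\eta_t(|r_k|)\le\Pi_t(g_t)+c_k\Pi_t(\one_{\{\tau>t\}})
+\Pi_t\big((|f(X_t)|-b)^+\one_{\{\tau>t\}}\big).
\]
By Theorem~\ref{thm:unbiased}, $\Pi_t(\one_{\{\tau>t\}})$ is a nonnegative
supermartingale whose mean tends to zero, so it tends to zero almost surely.
The last term has summable expectations by \eqref{eq:pretau}, so it also tends
to zero almost surely. From \eqref{eq:Delta} and \eqref{eq:max} we conclude
that
\begin{equation}\label{eq:Delta2}
\PP(\Delta>12\lambda)\le\frac{96}\lambda\,\bE_\nu[W(\mathbf g)].
\end{equation}

On $\{\tau=s\}$, the sequence $\mathbf g$ equals
$\mathbf g^{s}=(|r_k(X_t)|\one_{\{t\ge s\}})_{t\ge1}$. Compare $\mathbf g^s$
with the full sequence $(|r_k(X_t)|)_{t\ge1}$. Deleting the terms before time
$s$ does not increase $M$. It makes $B_j$ zero on blocks contained in $[0,s)$,
and leaves $B_j$ unchanged on blocks contained in $[s,\infty)$. At most one
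block remains, and there $B_j\le M$. Thus
\[
W(\mathbf g^s)\le2W(|r_k|).
\]
Now $W(\mathbf g^s)$ depends only on $(X_t)_{t\ge s}$, and
$\mu=\mu K^m\ge\delta\mu(C)\kappa$. Lemma~\ref{lem:regen} and stationarity
therefore give
\[
\bE_\nu[W(\mathbf g)]
\le\sum_s\bP_\nu(\tau=s)\frac{\bE_\mu[W(\mathbf g^s)]}{\delta\mu(C)}
\le\frac{2\,\bE_\mu[W(|r_k|)]}{\delta\mu(C)} .
\]
This tends to zero as $k\to\infty$, by \eqref{eq:summable}. So
\eqref{eq:Delta2} shows that $\Delta=0$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:Vunif}, $K^tV\le\mu(V)+R\alpha^tV$. So $\{V<\infty\}$ is an
absorbing set of full measure, and we restrict the chain to it. There
$K^t(x,\cdot)\to\mu$ in total variation for every $x$, so bounded harmonic
functions are constant. By L\'evy's zero-one law, each shift-invariant event
for $(X_t)$ has probability zero from all starting points or probability one
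from all starting points. This gives Assumption~\ref{A1}. It also gives
Assumption~\ref{A2}, because the stationary chain visits $A$ infinitely often
with probability at least $\mu(A)$.

Let $C=\{V\le4\mu(V)\}$, so that $\mu(C)\ge3/4$. If $C'$ is any small set,
then by \eqref{eq:Vunif} there is $t$ with $K^t(x,C')\ge\mu(C')/2$ for all
$x\in C$. Hence $C$ is small. Choose $n\ge1$ with $R\alpha^n\le1/2$, and let
$V'=4\sum_{t<n}K^tV$, which is finite. Then
\[
KV'-V'=4(K^nV-V)\le-2V+4\mu(V)\le-V+4\mu(V)\one_C .
\]
Since $|f|/V$ is bounded, a multiple of $V'$ satisfies \eqref{eq:drift}, and
Theorem~\ref{thm:main}(c) applies.
\end{proof}

\begin{remark}\label{rmk:L1}
If Assumption~\ref{A1} holds and $f$ is merely in $L^1(\mu)$, then
$\theta_T(f)\to\mu(f)$ in probability for every scheme started in a certain
set of full measure. Indeed, Hopf's ergodic theorem for Markov
operators~\cite[Section 3.3]{Kr} gives $A_T|f-f_m|\to\mu(|f-f_m|)$
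$\mu$-almost everywhere. Intersect these sets of convergence, over
$m\in\mathbb N$, with the sets $G$ for the bounded functions $f_m$. For a
scheme started in the intersection, almost surely $\theta_T(f_m)\to\mu(f_m)$
and
\[
\E\big[\theta_T(|f-f_m|)\,\big|\,\F_0\big]=\eta_0(A_T|f-f_m|)\to\mu(|f-f_m|).
\]
The claim follows from the conditional Markov inequality on letting
$m\to\infty$.
\end{remark}

\subsection{Proof of sharpness}

The idea is to place the values of $f$ of size $2^m$ at the top of a ladder
with $m$ rungs. Splitting a climbing particle trades weight for probability of
arrival. By adjusting this trade, one ladder can be made to disturb the time
average on about $m/2$ different dyadic time scales. This factor of $m$ is the
logarithm in \eqref{eq:LlogL}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The chain.} For $m\ge1$, let $q_m=\rho([2^m,2^{m+1}))$ and
$\pi_m=c2^mq_m$, where $c\in(0,1/2]$ is small enough that
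$\sum_m\pi_m\le1/2$. By the hypotheses on $\rho$, such a $c$ exists and
$\sum_mm\pi_m=\infty$.

Take a base point $o$, together with sites $(m,n)$, $0\le n\le m$, for each
$m$ with $q_m>0$. From $o$, the chain jumps to $(m,0)$ with probability
$\pi_m$, and stays at $o$ with the remaining probability. From $(m,n)$ with
$n<m$, it climbs to $(m,n+1)$ or falls to $o$, each with probability $1/2$.
From $(m,m)$ it goes to $o$. The full state consists of the site and a uniform
mark in $(0,1)$, drawn independently at each step. Since
$K(x,\cdot)\ge\frac12\,\delta_o\otimes\mathrm{Leb}$ for all $x$, the kernel is
uniformly ergodic. Its invariant distribution is
$\mu=\mu_0\otimes\mathrm{Leb}$, where
\[
\mu_0(m,m)=\mu_0(o)\pi_m2^{-m}\le q_m/2 .
\]

Let $\rho_m$ be $\rho$ conditioned on $[2^m,2^{m+1})$. At the site $(m,m)$,
let $f$ be the quantile function of $\rho_m$ evaluated at the mark. The
measure $\rho-\sum_m\mu_0(m,m)\rho_m$ is nonnegative and nonzero. At all other
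sites, let $f$ be the quantile function of its normalization, evaluated at the
mark. Then $f\ge0$ has law $\rho$ under $\mu$, and $f\ge2^m$ at $(m,m)$.

\emph{The targets.} For $\ell\ge1$, let $p_\ell=\sum_{m=\ell}^{2\ell}\pi_m$.
Then $\sum_\ell p_\ell\ge\frac12\sum_mm\pi_m=\infty$. Choose
$\varepsilon_\ell>0$ tending to zero so slowly that
$\sum_\ell\varepsilon_\ell p_\ell=\infty$. Let $\ell_1\le\ell_2\le\cdots$ be
the sequence in which each $\ell\ge1$ occurs
$\lceil\varepsilon_\ell2^\ell\rceil$ times. Since
$\sum_{q\le\ell}\lceil\varepsilon_q2^q\rceil=o(2^\ell)$, we have
\begin{equation}\label{eq:targets}
\frac{2^{\ell_i}}i\to\infty,\qquad\sum_i2^{-\ell_i}p_{\ell_i}=\infty .
\end{equation}

\emph{The bins.} Let $T_1<T_2<\cdots$ be the times at which all $N$ parents
are at $o$. Whatever the bins, each mutation step produces such a time with
conditional probability at least $2^{-N}$. So the $T_i$ are finite, and their
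increments have uniformly bounded conditional second moments. By the strong
law for martingales, $T_i=O(i)$ almost surely.

We use a single bin except as described next. In particular we do so at time
$T_i$, and all weights at time $T_i+1$ equal $1/N$. If at that time particle
$1$ is at $(m,0)$ with $\ell_i\le m\le2\ell_i$, call it a \emph{climber}, and
set
\[
k=m-\ell_i\in[0,m/2].
\]
While there are climbers below $(m,m)$, put them in one bin and put all other
particles in a second bin. Give the climbers' bin two children if its total
weight exceeds $2^{-k}/N$, and one child otherwise. Give the remaining
children to the second bin. The next climbers are those children of climbers
that move up a rung. There are never more than two climbers, so this rule is
admissible for $N\ge3$.

Call trial $i$ a success if a climber reaches $(m,m)$. This necessarily occurs
before time $T_{i+1}$. A step with two children preserves the climbers' total
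weight with probability $1/4$, halves it with probability $1/2$, and otherwise
ends the climb. After $k$ halvings, each step preserves the weight with
probability $1/2$ and otherwise ends the climb. In a success, therefore,
weight at least $2^{-k}/N$ reaches a site where $f\ge2^m$. Thus
\begin{equation}\label{eq:success}
\theta_{T_{i+1}}(f)\ge\frac{2^{\ell_i}}{NT_{i+1}}
\qquad\text{if trial $i$ succeeds.}
\end{equation}

\emph{The probability of success.} Suppose a climber starts at $(m,0)$. If
$k=0$, the trial succeeds with probability $2^{-m}=2^{-\ell_i}$. If $k\ge1$,
we sum over the step $n$ at which the $k$th halving occurs. The probability of
success is at least
\[
\sum_{n=k}^m\binom{n-1}{k-1}2^{-k}4^{-(n-k)}2^{-(m-n)}
=2^{k-m}\sum_{n=k}^m\binom{n-1}{k-1}2^{-n}\ge2^{-\ell_i-1}.
\]
Here the last sum is the probability of at least $k$ heads in $m$ fair tosses,
which is at least $1/2$ because $k\le m/2$. Summing over $m$ gives
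\[
\PP(\text{trial $i$ succeeds}\mid\F_{T_i})\ge2^{-\ell_i-1}p_{\ell_i}.
\]
The outcome of trial $i$ is $\F_{T_{i+1}}$-measurable. By \eqref{eq:targets}
and L\'evy's conditional Borel--Cantelli lemma, almost surely infinitely many
trials succeed. Along these trials, the right side of \eqref{eq:success} tends
to infinity, by \eqref{eq:targets} and $T_{i+1}=O(i)$.
\end{proof}

\end{document}
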